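\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eh}{\widehat{\mathbb{E}}}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\fh}{\widehat{f}}

\title{Learning Smooth Neural Networks to Exponential Accuracy\\ from Corrupted Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that a neural network on $\R^d$ with a constant number of smooth neurons (such as tanh, sigmoid, softplus or GELU), arranged in any number of layers, can be properly learned to accuracy $\eps$ in time $\poly(d,\log 1/\eps)$. The weights are bounded but otherwise arbitrary. The inputs may come from any unknown smoothed sub-Gaussian distribution, and the number of samples does not depend on $\eps$. The same accuracy is achieved when an adversary replaces any constant fraction below $1/2$ of the examples. When only an $\alpha$-fraction of the examples is correct, we output a list of the optimal size $\lfloor 1/\alpha\rfloor$. The difficulty is that the map from weights to functions can be arbitrarily degenerate. We get around this by proving that the difference of two networks, however small, is well behaved relative to its own size.
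\end{abstract}

\section{Introduction}

\subsection{Background}

When can a neural network be learned from random examples? The question is already difficult for networks of constant size, since training three neurons on worst-case data is NP-complete \cite{BR92}. Much of the theory therefore fixes the size of the network, assumes a nice input distribution on $\R^d$, and studies the running time as a function of $d$ and the accuracy $\eps$. The known algorithms fall into three groups.
\begin{enumerate}
\item[(1)] \emph{Recovering the weights.} Spectral or tensor methods, followed by local refinement, can have running time polynomial in $\log 1/\eps$. Such results are known for one hidden layer \cite{ZSJBD17} and for polynomials of a few linear forms \cite{CM20}. They assume Gaussian inputs and a non-degenerate target.

\item[(2)] \emph{Recovering a subspace.} One can drop non-degeneracy by finding the relevant directions and then searching over functions of them. This takes time $\poly(d)2^{\poly(1/\eps)}$ for deep homogeneous ReLU networks \cite{CKM21}. It takes time $\poly(d/\eps)$ for one hidden layer of ReLUs \cite{CN24,DK24} and for multi-index models that satisfy a moment condition \cite{DIKR25}. These algorithms also rely on Gaussian inputs.

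\item[(3)] \emph{Polynomial regression.} This works for many input distributions \cite{KKMS08,CKKMS24}. It does not output a network, and its degree grows with the accuracy. Even one sigmoid needs degree $\Theta(\log^2 1/\eps)$ under the Gaussian \cite{DKPZ21}, so the running time is $d^{\Theta(\log^2 1/\eps)}$.
\end{enumerate}

Outliers make the problem harder still. With adversarial labels, the general algorithm of \cite{DIKR25} takes time exponential in $1/\eps$. When most of the examples are outliers, even linear regression has needed special input distributions \cite{KKK19,RY20}.

Compare this with solving a linear system. There a fixed number of examples, from almost any distribution, gives as many digits of the answer as we like, and each further digit is cheap. We ask whether networks admit a similar guarantee.

\begin{quote}
{\em Can every constant-size network with smooth activations be learned in time $\poly(d,\log 1/\eps)$, without non-degeneracy and without Gaussian inputs? Can this be done when a constant fraction of the data is corrupted?}
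\end{quote}

\noindent To our knowledge, the $\poly(d,\log 1/\eps)$ bound was not known even for one hidden layer of tanh units with Gaussian inputs and clean data. We answer both questions affirmatively.

\subsection{Tameness}

The natural route to a $\log 1/\eps$ dependence is to halve the error over and over. If $f$ is the target and $\fh$ is the current estimate, then halving the error amounts to learning
\[
g=\frac{f-\fh}{\norm{f-\fh}}
\]
to constant accuracy. Throughout, $\norm{\cdot}$ is the $L^2$ norm under the standard Gaussian, which we use only as a reference norm. The function $g$ is a network whose output weights are as large as $1/\eps$, so the obvious bounds on it get worse in every round. We need bounds that do not.

\begin{definition}[Tameness]\label{def:tame}
A family $\mathcal G$ of smooth functions on $\R^r$ is tame if the following hold.
\begin{enumerate}
\item[(a)] There is a $C$ such that $|g(z)|+|\nabla g(z)|\le C\norm{g}(1+|z|)^C$ for all $g\in\mathcal G$ and $z\in\R^r$.
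\item[(b)] For all $T,\kappa>0$ there is a $c>0$ such that $\vol\{z:|z|\le T,\ |g(z)|<c\norm{g}\}\le\kappa$ for all $g\in\mathcal G$.
\end{enumerate}
\end{definition}

Both conditions are invariant under rescaling $g$. Polynomials of bounded degree are tame because they form a finite-dimensional space. Networks generally span a space of infinite dimension, but the same conclusion holds.

\begin{theorem}[Informal, see Theorem \ref{thm:tame}]
For any fixed smooth architecture with bounded weights, the family of differences of two networks is tame.
\end{theorem}

\subsubsection{Comparison to Non-Degeneracy}

Local convergence proofs usually assume that $\norm{f-\fh}$ is comparable to the distance between the weights. Then $f-\fh$ is close to a function in a fixed tangent space. This assumption fails for general networks. Consider
\[
\sum_{j=0}^{n}(-1)^j\binom nj\tanh(w\cdot x+j\eta).
\]
The even terms and the odd terms form two networks whose biases are $\eta$ apart, but whose distance is $O(\eta^n)$. Deep networks have many more ways to cancel. Tameness makes no claim about the weights, and it holds uniformly over all of these cancellations.

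\subsection{Our Results and Techniques}

Call a distribution \emph{smoothed sub-Gaussian} if it is the law of $x_0+\varsigma z$, where $x_0$ is any sub-Gaussian vector, $z$ is an independent standard Gaussian, and $\varsigma>0$ is a constant. The formal version of our main result, Theorem \ref{thm:main}, allows a larger class of distributions.

\begin{theorem}[Informal]
Fix a smooth architecture, a bound on its weights, and $\alpha\in(0,1]$. Draw $N=\poly(d)$ inputs from an unknown smoothed sub-Gaussian distribution and label them by a network $f$, up to an unknown additive error $\sigma\ge0$. Let an adversary keep any $\alpha N$ of the examples and replace the others. In time $\poly(d,\log 1/\eps)$ we can output at most $\lfloor1/\alpha\rfloor$ networks with the same architecture such that, with high probability, one of them is within $O(\sigma)+\eps$ of $f$ in $L^2$.
\end{theorem}

When $\alpha>1/2$ the output is a single network. When $\sigma=0$ the outliers cause no loss of accuracy at all. The list size, and hence the threshold $1/2$, is optimal, because the data could be split evenly among $\lfloor1/\alpha\rfloor$ different networks. The theorem also recovers the experts in a mixture of experts with arbitrary routing (Corollary \ref{cor:experts}).

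\begin{remark}
The exponents and constants depend on the architecture, the weight bound, $\alpha$ and the parameters of the distribution class. They come from a compactness argument, and we do not bound them explicitly. The output weights may be exponentially large. Some bound on the first layer is needed, since one cosine neuron with polynomially large weights and slightly noisy labels is cryptographically hard to learn \cite{SZB21}. ReLU is not a smooth activation in our sense.
\end{remark}

The proof has two main parts. The first is tameness. We reparameterize the weights by resolution of singularities, after which all of the cancellation in $f-\fh$ sits in a scalar factor that can be divided out.

The second is an algorithm that finds the directions on which $g$ depends when the distribution is unknown and most of the data is wrong. We cannot hope to predict the residual at $x$. But we can compute polynomials that give a \emph{short list} of guesses for it, and this list barely changes when $x$ moves orthogonally to some subspace of constant dimension. If $g$ varied in such a direction, its values would not fit on a short list.

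\subsection{Other Related Work}

The factorization in Lemma \ref{lem:factor} is the standard form of Watanabe \cite{Wat09}, who used it to study the statistics of singular models. Bernstein inequalities for analytic families on compact domains go back to \cite{FN95,FY97}. We need a version with polynomial growth on all of $\R^r$, so we give a proof. The technique of controlling the difference of two degenerate models relative to its own size, without going through the parameters, appears in the work of Liu and Moitra \cite{LM21} on Gaussian mixtures.

Finding directions from the influence matrix of a regression polynomial appears in \cite{DKKTZ21}, and regressing on indicators of label intervals appears in \cite{DIKR25}. Both analyses are for Gaussian inputs. Zhang et al.\ \cite{ZWFL25} learn generic multi-index models under Gaussian inputs, and they raise the problem of moving beyond that setting. For positive combinations of ReLUs there are recent algorithms that run in polynomial time even when the width grows \cite{DDWZ26,Zhe26}.

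List-decodable learning was introduced in \cite{BBV08,CSV17}. The algorithms for list-decodable linear regression in \cite{KKK19,RY20} require a sum-of-squares certificate of anti-concentration. We use anti-concentration only in the analysis. Our algorithm needs to certify only moment upper bounds, for which we rely on \cite{DHPT25}. Statistical query lower bounds suggest that the exponent must grow as $\alpha\to0$, even for linear functions \cite{DKPPS21}.

\section{Technical Overview}

\subsection{Problem Setup}

We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $\Pi_V$ for the orthogonal projection onto a subspace $V$.

\begin{definition}
A function on $\R^n$ is tempered if it is real analytic and each of its partial derivatives, including the function itself, is bounded in absolute value by a polynomial.
\end{definition}

Tempered functions are closed under sums, products and compositions. They include polynomials, tanh, sigmoid, softplus, erf, GELU, SiLU, sine, the coordinates of softmax, and the coordinates of $z/\sqrt{1+|z|^2}$.

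\begin{definition}[Networks]
A smooth architecture consists of a number $B\ge1$ and a tempered function $F:\R^k\times\R^{k'}\to\R$ that can be evaluated to $b$ bits in time $\poly(b)$ on each fixed compact set. Given $\Lambda\ge1$, a network is a function
\[
f(x)=\lambda F(Wx,\theta),\qquad W\in\R^{k\times d},\quad |W|\le B,\quad |\theta|\le B,\quad|\lambda|\le\Lambda .
\]
We say that $f$ is supported on $V$ if the rows of $W$ lie in $V$.
\end{definition}

Here $W$ is the first layer, $\theta$ holds the biases and all later layers, and $\lambda$ scales the output. The zero function is a network. If $f$ is a network, then $f\circ\Pi_V$ is a network supported on $V$.

\begin{definition}[Regular Distributions]
For $K\ge1$, a distribution $\mu$ on $\R^d$ is $K$-regular if
\begin{itemize}
\item $\E_{x\sim\mu}(u\cdot x)^j\le(K\sqrt j)^j$ for all unit vectors $u$ and all even $j\ge2$, and
\item $|\mu(A+v)-\mu(A)|\le K|v|$ for all Borel sets $A$ and all $v\in\R^d$.
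\end{itemize}
\end{definition}

Smoothed sub-Gaussian distributions are regular, because shifting $N(0,\varsigma^2I)$ by $v$ moves it by at most $|v|/\varsigma$ in total variation. Regularity is preserved by mixtures and by passing to the marginal on a subspace.

\begin{definition}[Corrupted Samples]
Let $x_1^\circ,\dots,x_N^\circ$ be drawn independently from $\mu$. An adversary sees them and outputs any pairs $(x_1,y_1),\dots,(x_N,y_N)\in\R^d\times\R$. These pairs form a corrupted sample. An index $i$ is genuine if $x_i=x_i^\circ$. A network $f$ $\Delta$-fits $i$ if $|y_i-f(x_i)|\le\Delta$. It $(\alpha,\sigma)$-explains the sample if it $\sigma$-fits at least $\alpha N$ genuine indices.
\end{definition}

The algorithm is not told $\mu$, $\sigma$ or which indices are genuine. We regard $F,B,K,\alpha$ as fixed. Constants and degrees of polynomials may depend on them, but never on $d,N,\Lambda,\sigma$ or $\eps$. We count arithmetic operations on the input numbers. We describe eigendecompositions and convex programs as if they were solved exactly. This is harmless, since the thresholds in those steps can be relaxed by constant factors.

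\subsection{Proof Overview}

The algorithm maintains a short list of networks and a scale $\rho$, such that some $\fh$ on the list has $\norm{f-\fh}\le\rho$. Each round halves $\rho$, and all rounds use the same sample.

\paragraph{Algorithm Summary:} There are three ingredients.
\begin{enumerate}
\item \textbf{Tameness.} The rescaled residual $g=(f-\fh)/\rho$ obeys bounds that do not depend on $\rho$ (Theorem \ref{thm:tame}).
\item \textbf{Find the Relevant Directions.} For any constant $\zeta>0$, we find a subspace $V$ of constant dimension with $\norm{g-g\circ\Pi_V}=O(\zeta)$ (Theorem \ref{thm:subspace}). After adding the rows of $\fh$ to $V$, we get $\norm{f-f\circ\Pi_V}=O(\zeta\rho)$.
\item \textbf{Fit Networks on a Subspace.} A network supported on $V$ has a constant number of parameters. So we can find one that fits as many examples as possible, to high precision (Lemma \ref{lem:search}). Doing this greedily gives the next list.
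\end{enumerate}

\paragraph{Why the Degree Stays Constant:} Step 2 uses polynomials whose degree depends on $\zeta$, and $\zeta$ is the same in every round. It matters that step 3 returns networks. If we subtracted polynomial approximations instead, the residual would leave the tame family and the degree would have to grow.

\paragraph{The Order of the Constants:} The constant in $O(\zeta)$ does not depend on $\zeta$, on the degree, or on $\dim V$. We can therefore choose $\zeta$ small enough to absorb every loss in step 3, and only then choose the degree and the sample size.

\section{Preliminaries}\label{sec:prelim}

\subsection{Analytic Functions and Polynomials}

We use Hironaka's theorem in the following form. It follows from \cite{Ati70} or \cite[Theorem 4.4]{BM88} by covering a compact preimage of $\Omega$ with finitely many coordinate charts.

\begin{theorem}[Resolution of Singularities]\label{thm:hironaka}
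Let $L$ be real analytic on $\R^n$ and not identically zero, and let $\Omega\subset\R^n$ be compact. There are finitely many real analytic maps $\pi$, each from a neighborhood of $[-1,1]^n$ to $\R^n$, such that the sets $\pi([-1,1]^n)$ cover $\Omega$. Moreover, on $[-1,1]^n$ each $L\circ\pi$ is a monomial times an analytic function with no zeros.
\end{theorem}

The next three statements are classical theorems of Jackson, Fej\'er and Bernstein.

\begin{fact}\label{fact:approx}
Fix $r,L,T$ and $\eta>0$.
\begin{enumerate}
\item[(i)] Every $L$-Lipschitz function on the ball of radius $T$ in $\R^r$ is uniformly within $\eta$ of a polynomial of degree $O_{r,L,T,\eta}(1)$.
\item[(ii)] Every $L$-Lipschitz function $\R^r\to[0,1]$ with period $T$ in each variable is uniformly within $\eta$ of a real trigonometric polynomial whose number of terms, frequencies and coefficients are all $O_{r,L,T,\eta}(1)$.
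\item[(iii)] For a fixed real analytic function on $\R^r$ and a fixed box, the tensor Chebyshev interpolant of degree $n$ has uniform error $O(e^{-cn})$ on the box, for some $c>0$.
\end{enumerate}
\end{fact}

\begin{fact}[{\cite[Chapter 13]{BPR06}}]\label{fact:signs}
Given $n$ real polynomials of degree at most $D$ in a constant number of variables, we can compute a point realizing each of their realizable sign patterns in time $\poly(n,D)$.
\end{fact}

\subsection{Good Samples}

\begin{theorem}[\cite{DHPT25}]\label{thm:sos}
There is a universal constant $C_0$ with the following property. Suppose $x$ has mean zero and $\E(u\cdot x)^j\le(K\sqrt j)^j$ for all unit $u$ and even $j$. Then for every even $j$, the polynomial $(C_0K\sqrt j)^j|v|^j-\E(v\cdot x)^j$ is a sum of squares in $v$.
\end{theorem}

Put $M_m=(C_0K\sqrt{2m})^{2m}+1$. The next definition contains everything that we need from the randomness.

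\begin{definition}
The points $x_1^\circ,\dots,x_N^\circ$ are $(m,D)$-good if the following hold.
\begin{enumerate}
\item[(G1)] Let $A$ be any Boolean combination of at most $D$ sets $\{q>0\}$, where each $q$ is a polynomial of degree at most $D$. Then the fraction of the points in $A$ is within $1/D$ of $\mu(A)$.
\item[(G2)] The polynomial $M_m|v|^{2m}-\frac1N\sum_i(v\cdot x_i^\circ)^{2m}$ is a sum of squares in $v$.
\end{enumerate}
\end{definition}

\begin{claim}\label{claim:good}
For all $m,D$ there is a constant $C$ such that $N\ge(2d)^C$ independent points from a $K$-regular distribution are $(m,D)$-good with probability at least $0.99$.
\end{claim}

The proof is routine and is given in Appendix \ref{app:good}.

\section{Tameness: From Analyticity to Relative Bounds}

The goal of this section is the following theorem and its consequences for networks.

\begin{theorem}\label{thm:tame}
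Let $G:\R^r\times\R^n\to\R$ be tempered and let $\Omega\subset\R^n$ be compact. Then the family
\[
\mathcal G=\{\lambda G(\cdot,\omega):\lambda\in\R,\ \omega\in\Omega\}
\]
is tame.
\end{theorem}

\subsection{Dividing Out the Cancellation}

The theorem would follow from compactness if $G(\cdot,\omega)$ were never the zero function. The next lemma reduces to that case.

\begin{lemma}\label{lem:factor}
There are finitely many continuous functions $a:\R^r\times[-1,1]^n\to\R$ and constants $c,C>0$ such that every nonzero $g\in\mathcal G$ is a scalar multiple of some $a(\cdot,t)$. Moreover, for each $a$ and each $t$,
\begin{itemize}
\item $a(\cdot,t)$ is real analytic,
\item $|a(z,t)|+|\nabla_za(z,t)|\le C(1+|z|)^C$ for all $z$, and
\item $c\le\norm{a(\cdot,t)}\le C$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $L(\omega)=\int_{|z|\le1}G(z,\omega)^2\,dz$. This is real analytic, being the integral of an analytic function over a compact set. If $L\equiv0$ then $G\equiv0$ and there is nothing to prove. Otherwise apply Theorem \ref{thm:hironaka}, fix one of the maps $\pi$, and put $H(z,t)=G(z,\pi(t))$. Since $L\ge0$, the exponents in the monomial are even, so
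\begin{equation}\label{eq:monomial}
\int_{|z|\le1}H(z,t)^2\,dz=t^{2e}u(t),
\end{equation}
where $t^{e}=t_1^{e_1}\cdots t_n^{e_n}$ and $u$ is continuous and positive on $[-1,1]^n$.

We first show that $\partial_{t_i}^jH(z,t)=0$ whenever $t_i=0$ and $j<e_i$. Fix the other coordinates of $t$ and let $h_j(z)=\partial_{t_i}^jH(z,t)|_{t_i=0}$. Suppose that $j$ is the least index for which $h_j$ is not identically zero on the unit ball. As $t_i\to0$, the left side of \eqref{eq:monomial} is $t_i^{2j}\big(\int_{|z|\le 1} (h_j/j!)^2+o(1)\big)$. The right side is $O(t_i^{2e_i})$, so $j\ge e_i$. Hence for $j<e_i$ the function $h_j$ vanishes on the unit ball, and by analyticity it vanishes on $\R^r$.

Now apply Taylor's formula with integral remainder in $t_1,\dots,t_n$ in turn. Differentiating in one variable preserves the vanishing just proved in the others. We obtain $H(z,t)=t^ea(z,t)$, where
\[
a(z,t)=\int_{[0,1]^n}(\partial_t^eH)(z,\xi_1t_1,\dots,\xi_nt_n)\,d\nu_{e_1}(\xi_1)\cdots d\nu_{e_n}(\xi_n).
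\]
Here $\nu_0$ is the point mass at $1$, and $d\nu_j=\frac{(1-\xi)^{j-1}}{(j-1)!}d\xi$ for $j\ge1$.

This formula shows that $a$ is continuous, and that it is analytic in $z$. The derivatives of $\pi$ are bounded on the cube and $G$ is tempered. So the chain rule bounds $\partial_t^eH$ and $\nabla_z\partial_t^eH$ by a polynomial in $|z|$, uniformly in $t$. This proves the second item and the upper bound in the third.

By \eqref{eq:monomial}, we have $\int_{|z|\le1}a(z,t)^2dz=u(t)$ when no coordinate of $t$ is zero. By continuity this holds on the whole cube. Since $\min u>0$ and the Gaussian density is bounded below on the unit ball, the lower bound follows. Finally, every $\omega\in\Omega$ equals $\pi(t)$ for some $\pi$ and $t$, and then $G(\cdot,\omega)=t^ea(\cdot,t)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tame}]
Tameness is invariant under scaling, so it suffices to check it for the functions $a(\cdot,t)$. Condition (a) is immediate from Lemma \ref{lem:factor}.

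Suppose that (b) fails for some $T,\kappa$. After passing to a subsequence, we have a single $a$, points $t^{(j)}\to t$ and numbers $c_j\to0$ with $\vol\{|z|\le T:|a(z,t^{(j)})|<c_j\}>\kappa$. The functions $a(\cdot,t^{(j)})$ converge to $a(\cdot,t)$ uniformly on the ball. So $\vol\{|z|\le T:|a(z,t)|\le\eta\}\ge\kappa$ for every $\eta>0$, and the zero set of $a(\cdot,t)$ has positive measure. This is impossible for a nonzero real analytic function.
\end{proof}

\subsection{Consequences for Differences of Networks}

Let $s=\min(d,2k)$. Let $\mathcal G_0$ be the family of scalar multiples of the functions
\[
z\mapsto\lambda F(Az,\theta)-\lambda'F(A'z,\theta')
\]
on $\R^s$, where $|\lambda|,|\lambda'|\le1$ and $|A|,|A'|,|\theta|,|\theta'|\le B$. Let $\mathcal G_1$ be the family of functions
\[
(z,t,t')\mapsto g_0(z+tv)-g_0(z+t'v),\qquad g_0\in\mathcal G_0,\quad|v|\le1,
\]
on $\R^{s+2}$. Both families are tame by Theorem \ref{thm:tame}. Since $s\le2k$, the constants do not depend on $d$.

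\begin{definition}
A difference is a function $g(x)=g_0(Qx)$, where $g_0\in\mathcal G_0$ and $Q\in\R^{s\times d}$ has orthonormal rows.
\end{definition}

If $f,f'$ are networks, then every multiple of $f-f'$ is a difference: choose $Q$ whose row space contains the rows of both first layers. Note that $\norm g=\norm{g_0}$. Condition (a) of tameness gives a constant $C$ with
\begin{equation}\label{eq:transfer}
\norm{g}_{L^2(\mu)}\le C\norm g
\end{equation}
for every difference $g$ and every $K$-regular $\mu$. Markov's inequality gives
\begin{equation}\label{eq:tail}
\mu\{|\Pi_Vx|>T\}\le 2K^2\dim V/T^2
\end{equation}
for every subspace $V$. The set in \eqref{eq:tail} is defined by one quadratic inequality, so (G1) applies to it.

\begin{claim}\label{claim:anti}
Let $\mathcal G$ be a tame family on $\R^r$ and let $K',\kappa>0$. There is a $c>0$ such that $\nu\{|g|<c\norm g\}\le\kappa$ for every $g\in\mathcal G$ and every $K'$-regular distribution $\nu$ on $\R^r$.
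\end{claim}

\begin{proof}
Choose $T$ by \eqref{eq:tail} so that $\nu\{|z|>T\}\le\kappa/3$, and let $Z=\{|z|\le T:|g(z)|<c\norm g\}$. Let $v$ be uniform in the ball $U$ of radius $\kappa/(3K')$ about the origin. Then
\[
\nu(Z)\le\E_v\,\nu(Z+v)+\kappa/3\le\vol(Z)/\vol(U)+\kappa/3 .
\]
By condition (b), the first term is at most $\kappa/3$ when $c$ is small enough.
\end{proof}

It follows that a difference has size comparable to its norm on most of the sample. This holds for all differences at once, which is what allows us to reuse the sample.

\begin{lemma}\label{lem:typical}
For every $\delta>0$ there are constants $c(\delta),C(\delta)>0$ such that the following holds whenever (G1) holds with a large enough constant $D$. For every difference $g$, at most $\delta N$ genuine indices have $|g(x_i)|>C(\delta)\norm g$, and at most $\delta N$ genuine indices have $|g(x_i)|<c(\delta)\norm g$.
\end{lemma}

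\begin{proof}
We may assume that $\norm g=1$ and $D\ge4/\delta$. Choose $T$ so that $\mu\{|Qx|>T\}\le\delta/4$. By condition (a), $g_0$ is bounded and Lipschitz on the ball of radius $T$, with constants that depend only on $T$. Together with (G1), this gives the first statement.

For the second, Claim \ref{claim:anti} gives a $c$ with $\mu\{|g|<3c\}\le\delta/2$. By Fact \ref{fact:approx}(i), there is a polynomial $\widetilde g$ of constant degree with $|g-\widetilde g|\le c$ on $\{|Qx|\le T\}$. Let $A=\{|Qx|>T\}\cup\{|\widetilde g|<2c\}$. Then
\[
\{|g|<c\}\subseteq A\subseteq\{|Qx|>T\}\cup\{|g|<3c\}.
\]
So $\mu(A)\le3\delta/4$, and by (G1) at most $\delta N$ genuine points lie in $A$.
\end{proof}

\section{Finding the Relevant Directions}

We now show how to locate a difference, to constant accuracy, from values that are correct on only an $\alpha$-fraction of the sample.

\begin{theorem}\label{thm:subspace}
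There is a constant $C_1$ with the following property. For every $\zeta\in(0,1)$ there are constants $m,D,D'$ and a polynomial time algorithm \textsc{Find Subspace}, which takes the points $x_1,\dots,x_N$ of a corrupted sample and real numbers $r_1,\dots,r_N$, and returns a subspace $V$ of dimension at most $D'$.

Suppose that $x^\circ_1,\dots,x^\circ_N$ are $(m,D)$-good. Let $g$ be a difference with $\norm g\le1$ such that $|r_i-g(x_i)|\le\zeta$ for at least $\alpha N$ genuine indices. Then every subspace $V'\supseteq V$ satisfies
\[
\norm{g-g\circ\Pi_{V'}}\le C_1\zeta .
\]
\end{theorem}

For $S\subseteq[N]$ we write $\Eh_S$ for $\frac1N\sum_{i\in S}$. The normalization is by $N$ and not by $|S|$. We fix the following quantities.
\begin{itemize}
\item $T$ is a constant such that, for every $Q$, at most $\alpha N/8$ genuine points have $|Qx_i|>T$. It exists by \eqref{eq:tail} and (G1).
\item $J$ is an integer such that $|g_0(z)|\le(J-2)\zeta$ whenever $g_0\in\mathcal G_0$, $\norm{g_0}\le1$ and $|z|\le T$. It exists by tameness.
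\item $b_i$ is the integer nearest to $r_i/\zeta$. We call it the bin of $i$. Coordinates of $\R^{2J+1}$ are indexed by $b\in\{-J,\dots,J\}$.
\item $\mathcal W$ is the set of $w\in[0,1]^N$ for which $M_m|v|^{2m}-\frac1N\sum_iw_i(v\cdot x_i)^{2m}$ is a sum of squares in $v$.
\end{itemize}
The constant $m$, and another constant $H$, will be chosen in Claim \ref{claim:witness}.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textsc{Find Subspace}
\begin{enumerate}
\item Start with $S=\emptyset$. While there is a $w\in\mathcal W$ with $\sum_{i\notin S}w_i\ge\alpha N/8$, add to $S$ every $i$ with $w_i\ge\alpha/16$.
\item Start with $R=\{i\in S:|b_i|\le J\}$. While there is a polynomial map $p:\R^d\to\R^{2J+1}$ of degree at most $m$ with
\begin{equation}\label{eq:program}
\Eh_S|p(x_i)|^2\le9,\qquad\Eh_S\sum_{j=1}^m|\nabla^jp(x_i)|^2\le H,\qquad\Eh_R\,p_{b_i}(x_i)\ge\frac\alpha8,
\end{equation}
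record $p$ and delete from $R$ every $i$ with $p_{b_i}(x_i)\ge\alpha/16$.
\item Let $P(x)$ be the matrix whose columns are the recorded maps, and put
\[
\Gamma_u(x)=\sum_{j=0}^{m-1}|\partial_u\nabla^jP(x)|^2 .
\]
Let $\Sigma$ be the symmetric matrix with $u^T\Sigma u=\Eh_S\Gamma_u(x_i)$. Return the span $V$ of the eigenvectors of $\Sigma$ with eigenvalue above $(\alpha/8)(\alpha/64)^2$.
\end{enumerate}
\end{minipage}}
\end{center}

Each iteration of step 1 is a semidefinite program, and each iteration of step 2 is a convex program with two quadratic constraints. Both have polynomial size.

\subsection{Bounding the Moments}

\begin{claim}\label{claim:filter}
Step 1 stops after at most $16/\alpha$ iterations. The final set $S$ satisfies
\begin{equation}\label{eq:moments}
\Eh_S(v\cdot x_i)^{2m}\le(16/\alpha)^2M_m|v|^{2m}\qquad\text{for all }v .
\end{equation}
If (G2) holds, then $S$ misses fewer than $\alpha N/8$ genuine indices.
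\end{claim}

\begin{proof}
Indices with $w_i<\alpha/16$ contribute at most $\alpha N/16$ to $\sum_{i\notin S}w_i$. So every iteration adds at least $\alpha N/16$ new indices. The indicator of $S$ is at most $16/\alpha$ times the sum of the vectors $w$ that were used, and this gives \eqref{eq:moments}.

By (G2), the indicator of the genuine indices is in $\mathcal W$, because each omitted term $(v\cdot x_i^\circ)^{2m}$ is a square. The last statement is therefore implied by the stopping rule.
\end{proof}

\subsection{Predicting the Bin from a Short List}

For the rest of the section, assume the hypotheses of Theorem \ref{thm:subspace} and write $g(x)=g_0(Qx)$. Let $I$ be the set of genuine $i\in S$ with $|r_i-g(x_i)|\le\zeta$ and $|Qx_i|\le T$. Then $|I|\ge3\alpha N/4$, and every $i\in I$ has
\begin{equation}\label{eq:bins}
|g(x_i)-b_i\zeta|\le2\zeta,\qquad|b_i|\le J .
\end{equation}
In particular, $I\subseteq R$ at the start of step 2.

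\begin{claim}\label{claim:witness}
There are constants $m,H$, which depend on $\zeta$ but not on $g$, such that \eqref{eq:program} is feasible whenever $|I\cap R|\ge\alpha N/4$.
\end{claim}

\begin{proof}
Let $\psi:\R\to[0,1]$ be $1$-Lipschitz, equal to $1$ on $[-2,2]$ and equal to $0$ outside $(-3,3)$. Let $\chi:\R^s\to[0,1]$ be $1$-Lipschitz, equal to $1$ for $|z|\le T$ and equal to $0$ for $|z|\ge T+1$. Define $\phi:\R^s\to\R^{2J+1}$ on the cube $[-T-1,T+1]^s$ by
\[
\phi_b(z)=\chi(z)\,\psi\big(g_0(z)/\zeta-b\big),
\]
and extend it periodically. The coordinates of $\phi$ are nonnegative, and at most six of them are nonzero at any point. So $|\phi|\le\sqrt6$ everywhere. By \eqref{eq:bins}, $\phi_{b_i}(Qx_i)=1$ for all $i\in I$.

By tameness, $\phi$ has Lipschitz constant $O_\zeta(1)$. Fact \ref{fact:approx}(ii) gives a trigonometric polynomial map $\tau$ with $|\tau-\phi|\le\alpha/16$ everywhere, whose number of terms, frequencies and coefficients are $O_\zeta(1)$. None of this depends on $m$.

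Form $q$ from $\tau$ by replacing each $\cos(\omega\cdot z)$ and $\sin(\omega\cdot z)$ by its Taylor polynomial of degree $m-1$. Each replacement has error at most $|\omega\cdot z|^m/m!$. By \eqref{eq:moments}, there is a $C=O_\zeta(1)$ with
\[
\Big(\Eh_S|q(Qx_i)-\tau(Qx_i)|^2\Big)^{1/2}\le\frac{C^{m+1}\sqrt{M_m}}{m!}.
\]
Since $\sqrt{M_m}\le O(\sqrt m)^m$, the right side tends to zero. Fix $m$ so that it is at most $\alpha/16$, and set $p(x)=q(Qx)$. Then $\Eh_S|p(x_i)-\phi(Qx_i)|^2\le(\alpha/8)^2$.

We now check the three constraints. The first holds because $\sqrt6+1/8<3$. The third holds because
\[
\Eh_R\,p_{b_i}(x_i)\ge\Eh_R\,\phi_{b_i}(Qx_i)-\frac\alpha8\ge\frac{|I\cap R|}{N}-\frac\alpha8\ge\frac\alpha8 .
\]
For the second, note that $q$ has $s$ variables and coefficients of size $O_\zeta(1)$. The rows of $Q$ are orthonormal, so
\[
|\nabla^jp(x)|=|\nabla^jq(Qx)|\le O_\zeta(1)(1+|Qx|)^m .
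\]
Applying \eqref{eq:moments} to each row of $Q$ bounds the left side of the second constraint by a constant, which we call $H$.
\end{proof}

Let $P_b(x)$ be row $b$ of $P(x)$, and put $n_0=(48/\alpha)^2$.

\begin{claim}\label{claim:cover}
Step 2 records at most $n_0$ maps. At least $\alpha N/2$ indices $i\in I$ have $|P_{b_i}(x_i)|\ge\alpha/16$.
\end{claim}

\begin{proof}
Suppose that an iteration deletes $\beta N$ indices. The indices that stay contribute at most $\alpha/16$ to $\Eh_R\,p_{b_i}(x_i)$. By Cauchy--Schwarz, the deleted ones contribute at most $3\sqrt\beta$. Hence $\beta\ge1/n_0$, which proves the first statement.

When the loop stops, $|I\cap R|<\alpha N/4$ by Claim \ref{claim:witness}. So at least $\alpha N/2$ indices of $I$ were deleted, and each of them has $p_{b_i}(x_i)\ge\alpha/16$ for some recorded $p$.
\end{proof}

The bound on the number of maps does not use the hypothesis on $g$. So for every input,
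\begin{equation}\label{eq:sizes}
\Eh_S|P(x_i)|^2\le9n_0,\qquad\operatorname{tr}\Sigma=\Eh_S\sum_{j=1}^m|\nabla^jP(x_i)|^2\le n_0H .
\end{equation}
The first bound says that few rows of $P(x)$ are large at a typical point. It does not depend on the number of bins. The second shows that $\dim V$ is at most a constant $D'$.

\subsection{Main Proof of Theorem \ref{thm:subspace}}

The key step is that $g$ often returns to the same bin along lines orthogonal to $V$. Put $t_0=\alpha/(16K)$.

\begin{lemma}\label{lem:collision}
There is a $\kappa>0$, depending only on $\alpha$, such that the following holds when $D$ is large enough in terms of $\zeta$. Let $u$ be a unit vector orthogonal to $V$. If $x\sim\mu$ and $t,t'$ are uniform in $[0,t_0]$, all independently, then
\[
\Pr\big[\,|g(x+tu)-g(x+t'u)|\le8\zeta\,\big]\ge\kappa .
\]
\end{lemma}

\begin{proof}
By tameness and Fact \ref{fact:approx}(i), there is a polynomial $\widetilde g$ of degree $O_\zeta(1)$ with $|g-\widetilde g|\le\zeta$ on $\{|Qx|\le T\}$. Put $Z=\sqrt{72n_0/\alpha}$. Let $A$ be the set of $x$ such that
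\begin{itemize}
\item $|Qx|\le T$, $\ |P(x)|\le Z$ and $\Gamma_u(x)\le(\alpha/64)^2$, and
\item some $b$ satisfies $|P_b(x)|\ge\alpha/16$ and $|\widetilde g(x)-b\zeta|\le3\zeta$.
\end{itemize}
For $x\in A$, let $b(x)$ be the least such $b$. Then $|g(x)-b(x)\zeta|\le4\zeta$.

We first show that $A$ is large. By \eqref{eq:sizes} and Markov's inequality, at most $\alpha N/8$ indices of $S$ have $|P(x_i)|>Z$. Since $u\perp V$, we have $\Eh_S\Gamma_u(x_i)\le(\alpha/8)(\alpha/64)^2$, so at most $\alpha N/8$ indices of $S$ have $\Gamma_u(x_i)>(\alpha/64)^2$. By Claim \ref{claim:cover} and \eqref{eq:bins}, at least $\alpha N/4$ genuine points lie in $A$.

The set $A$ is a Boolean combination of $O_\zeta(1)$ polynomial inequalities of degree $O_\zeta(1)$. So (G1) gives $\mu(A)\ge\alpha/8$. By regularity,
\begin{equation}\label{eq:hit}
\Pr[x+tu\in A]\ge\alpha/8-Kt_0=\alpha/16 .
\end{equation}

Next we attach a short list of bins to each point. Let $\mathcal B(x)=\{b:|P_b(x)|\ge\alpha/32\}$ if $|P(x)|\le Z+1$, and let $\mathcal B(x)=\emptyset$ otherwise. Then
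\[
|\mathcal B(x)|\le\ell:=\big(32(Z+1)/\alpha\big)^2,
\]
and $\ell$ depends only on $\alpha$. Suppose that $x'=x+tu\in A$. Since $|t|\le1$, the Taylor expansion of $P$ at $x'$ gives
\[
|P(x)-P(x')|\le\sum_{j=1}^m\frac{|\partial_u^jP(x')|}{j!}\le2\sqrt{\Gamma_u(x')}\le\frac\alpha{32}.
\]
Therefore $b(x')\in\mathcal B(x)$.

Let $\pi_b(x)=\Pr_t[x+tu\in A\text{ and }b(x+tu)=b]$. We have just shown that for each $x$, at most $\ell$ of these numbers are nonzero. If $x+tu$ and $x+t'u$ both lie in $A$ and have the same bin, then their values under $g$ differ by at most $8\zeta$. By Cauchy--Schwarz and \eqref{eq:hit}, this happens with probability
\[
\E_x\sum_b\pi_b(x)^2\ge\frac1\ell\,\E_x\Big(\sum_b\pi_b(x)\Big)^2\ge\frac{(\alpha/16)^2}{\ell}.
\]
We take $\kappa$ to be the right side.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:subspace}]
The running time and the bound on $\dim V$ were established above. Let $u\perp V$ be a unit vector, put $v=Qu$, and consider
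\[
h(z,t,t')=g_0(z+tv)-g_0(z+t'v)\in\mathcal G_1 .
\]
With $x,t,t'$ as in Lemma \ref{lem:collision}, the law of $(Qx,t,t')$ is $(K+2/t_0)$-regular. Apply Claim \ref{claim:anti} to $\mathcal G_1$ with probability bound $\kappa/2$. This gives a $c>0$, independent of $\zeta$, with $\Pr[|h|<c\norm h]\le\kappa/2$. Lemma \ref{lem:collision} says that $\Pr[|h|\le8\zeta]\ge\kappa$. Hence $\norm h\le8\zeta/c$.

We have $\partial_ug(x)=\partial_th(Qx,0,0)$. So condition (a) for $\mathcal G_1$ gives a constant $C$, independent of $\zeta$, with
\begin{equation}\label{eq:derivative}
|\partial_ug(x)|\le C\zeta(1+|Qx|)^C\qquad\text{for all }x\in\R^d\text{ and all unit }u\perp V .
\end{equation}

Now let $V'\supseteq V$, and let $E$ be the projection of the row space of $Q$ onto the orthogonal complement of $V'$. Then $\dim E\le s$, $E\perp V$ and $Qx=Q(\Pi_{V'}x+\Pi_Ex)$. Integrating \eqref{eq:derivative} along the segment from $\Pi_{V'}x$ to $\Pi_{V'}x+\Pi_Ex$ gives
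\[
|g(x)-g(\Pi_{V'}x)|\le C\zeta\,|\Pi_Ex|\,\big(1+|Q\Pi_{V'}x|+|\Pi_Ex|\big)^C .
\]
The maps $Q\Pi_{V'}$ and $\Pi_E$ have rank at most $s$ and operator norm at most $1$. So the Gaussian $L^2$ norm of the right side is at most $C_1\zeta$, where $C_1$ depends on neither $\zeta$ nor $V'$.
\end{proof}

\section{Fitting Networks on a Subspace}

This section has two lemmas. The first finds a network supported on a given subspace that fits many examples. The second shows that a network which fits even a small fraction of the correct examples is close to the target.

\begin{lemma}\label{lem:search}
Fix constants $D''$ and $T'$. There is an algorithm \textsc{Search} that takes a subspace $V$ of dimension at most $D''$, a set $R\subseteq[N]$ and $\Delta>0$. It runs in time $\poly(N,d,\log(2+\Lambda/\Delta))$ and returns a network $\fh$ with the following property. If some network supported on $V$ $\Delta$-fits $n$ indices $i\in R$ that have $|\Pi_Vx_i|\le T'$, then $\fh$ $2\Delta$-fits at least $n$ indices of $R$.
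\end{lemma}

\begin{proof}
Discard the indices with $|\Pi_Vx_i|>T'$. Let $z_i$ be the coordinate vector of $\Pi_Vx_i$ in an orthonormal basis of $V$. A network supported on $V$ takes the value $\lambda F(Az_i,\theta)$ at $x_i$, where $|A|,|\theta|\le B$ and $|\lambda|\le\Lambda$. The number of variables in $(\lambda,A,\theta)$ is constant, and $(Az_i,\theta)$ stays in a fixed box.

Using Fact \ref{fact:approx}(iii), compute a polynomial $\widetilde F$ of degree $O(\log(2+\Lambda/\Delta))$ that is within $\Delta/(4\Lambda)$ of $F$ on this box. Using Fact \ref{fact:signs}, find admissible parameters that maximize the number of $i$ with
\[
|y_i-\lambda\widetilde F(Az_i,\theta)|\le5\Delta/4 .
\]
The maximum is at least $n$. The corresponding network $(3\Delta/2)$-fits these indices. Rounding its parameters toward zero, with $O(\log(2+\Lambda/\Delta))$ bits, keeps them admissible and changes each of these values by at most $\Delta/2$.
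\end{proof}

From now on, fix a constant $\delta\in(0,\alpha/4)$ with
\begin{equation}\label{eq:delta}
\frac1{\alpha-2\delta}<\lfloor1/\alpha\rfloor+1 ,
\end{equation}
and put $C_2=1/c(\alpha\delta/2)$, where $c(\cdot)$ is from Lemma \ref{lem:typical}.

\begin{lemma}\label{lem:agree}
Assume (G1) with $D$ large enough. Let $I$ be a set of genuine indices that are $\sigma$-fit by a network $f$. Suppose that a list of at most $1/\alpha$ networks is given, and that at least $\delta N$ indices of $I$ are each $\Delta$-fit by some member of the list. Then some member $\fh$ has $\norm{f-\fh}\le C_2(\Delta+\sigma)$.
\end{lemma}

\begin{proof}
Some member $\fh$ $\Delta$-fits at least $\alpha\delta N$ indices of $I$. On these indices $|f(x_i)-\fh(x_i)|\le\Delta+\sigma$. By Lemma \ref{lem:typical}, at least one of them has $|f(x_i)-\fh(x_i)|\ge c(\alpha\delta/2)\norm{f-\fh}$.
\end{proof}

\section{Full Algorithm}

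We can now state and prove the main theorem.

\begin{theorem}\label{thm:main}
Fix a smooth architecture $(F,B)$, $K\ge1$ and $\alpha\in(0,1]$. There are a constant $C$ and an algorithm with the following guarantee. The algorithm is given $\Lambda\ge1$, $\eps\in(0,1/2)$ and a corrupted sample of size $N\ge(2d)^C$ from an unknown $K$-regular distribution $\mu$ on $\R^d$. It runs in time $\poly(N,\log(\Lambda/\eps))$ and outputs at most $\lfloor1/\alpha\rfloor$ networks.

With probability at least $0.99$ over $x_1^\circ,\dots,x_N^\circ$, the following holds for every choice of the adversary. For every $\sigma\ge0$ and every network $f$ that $(\alpha,\sigma)$-explains the sample, some output $\fh$ satisfies
\[
\norm{f-\fh}_{L^2(\mu)}\le C\sigma+\eps .
\]
\end{theorem}

We choose the constants in the following order. With $C(\cdot)$ from Lemma \ref{lem:typical}, put
\[
C_3=C(\delta/2)\,C_1+1,\qquad\zeta=\min\Big\{\frac12,\ \frac1{2C_2(2C_3+1)}\Big\}.
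\]
Take $m,D'$ from Theorem \ref{thm:subspace} for this $\zeta$, and let $D''=D'+k$. By \eqref{eq:tail}, choose $T'$ so that $\mu\{|\Pi_Vx|>T'\}\le\delta/4$ whenever $\dim V\le D''$. Last, choose $D\ge4/\delta$ large enough for all of the preceding statements.

Let $\rho_0=O(\Lambda)$ be an upper bound on the norm of every network, and put $\rho_j=2^{-j}\rho_0$. Let $j_{\max}=O(\log(\Lambda/\eps))$ be such that $\rho_{j_{\max}}\le\eps/C_4$, where $C_4$ is a large constant.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textsc{Full Algorithm}
\begin{enumerate}
\item Let $\mathcal L_0=\{0\}$. For $j=0,\dots,j_{\max}-1$ do the following.
\begin{enumerate}
\item For each $\fh\in\mathcal L_j$, run \textsc{Find Subspace} with $r_i=(y_i-\fh(x_i))/\rho_j$. Let $V_{\fh}$ be the span of its output and the rows of the first layer of $\fh$.
\item Set $\Delta_j=C_3\zeta\rho_j$, $R=[N]$ and $\mathcal L_{j+1}=\emptyset$. While \textsc{Search}$(V_{\fh},R,\Delta_j)$ returns, for some $\fh\in\mathcal L_j$, a network that $2\Delta_j$-fits at least $(\alpha-2\delta)N$ indices of $R$, add this network to $\mathcal L_{j+1}$ and delete these indices from $R$.
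\end{enumerate}
\item Set $R=[N]$. While $|R|\ge(\alpha-2\delta)N$, find the least $\Delta\ge0$ such that some network in $\bigcup_j\mathcal L_j$ $\Delta$-fits at least $(\alpha-2\delta)N$ indices of $R$. Output this network and delete these indices from $R$.
\end{enumerate}
\end{minipage}}
\end{center}

In steps 1(b) and 2, each selected network deletes at least $(\alpha-2\delta)N$ indices. By \eqref{eq:delta}, every list $\mathcal L_j$ and the output have size at most $\lfloor1/\alpha\rfloor$. Thus each round makes a constant number of calls to \textsc{Find Subspace} and \textsc{Search}, and the running time is as claimed.

By Claim \ref{claim:good}, the points $x_i^\circ$ are $(m,D)$-good with probability at least $0.99$. We assume this from now on. Fix a network $f$ and a set $I$ of at least $\alpha N$ genuine indices that it $\sigma$-fits.

\subsection{Halving the Error}

\begin{lemma}\label{lem:halve}
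Suppose that $j<j_{\max}$, that $\sigma\le\zeta\rho_j$, and that some $\fh\in\mathcal L_j$ has $\norm{f-\fh}\le\rho_j$. Then some member of $\mathcal L_{j+1}$ is within $\rho_{j+1}$ of $f$.
\end{lemma}

\begin{proof}
The difference $g=(f-\fh)/\rho_j$ has $\norm g\le1$, and $|r_i-g(x_i)|\le\zeta$ for all $i\in I$. Write $V=V_{\fh}$ and $f_0=f\circ\Pi_V$. Since $\fh=\fh\circ\Pi_V$, Theorem \ref{thm:subspace} gives
\[
\norm{f-f_0}=\rho_j\norm{g-g\circ\Pi_V}\le C_1\zeta\rho_j .
\]
By Lemma \ref{lem:typical}, all but $\delta N/2$ indices of $I$ satisfy
\[
|y_i-f_0(x_i)|\le\sigma+C(\delta/2)\,C_1\zeta\rho_j\le\Delta_j .
\]
By (G1), all but $\delta N/2$ indices of $I$ satisfy $|\Pi_Vx_i|\le T'$. So at least $(\alpha-\delta)N$ indices of $I$ satisfy both.

The network $f_0$ is supported on $V$. By Lemma \ref{lem:search}, step 1(b) cannot stop while $(\alpha-2\delta)N$ of these indices remain in $R$. Hence at least $\delta N$ indices of $I$ are $2\Delta_j$-fit by members of $\mathcal L_{j+1}$. Lemma \ref{lem:agree} gives a member whose distance from $f$ is at most
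\[
C_2(2\Delta_j+\sigma)\le C_2(2C_3+1)\zeta\rho_j\le\rho_j/2 .\qedhere
\]
\end{proof}

\subsection{Selecting the Output}

The lists may lose track of $f$ once $\rho_j$ falls below the noise level, and we do not know when this happens. Step 2 deals with this by considering the tightest fits first.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $j$ be the first index with $\zeta\rho_j<\sigma$, or $j_{\max}$ if no such index is at most $j_{\max}$. Then $\rho_j\le\sigma/\zeta+\eps/C_4$. We have $\norm{f-0}\le\rho_0$, so by Lemma \ref{lem:halve} and induction, some $f^*\in\mathcal L_j$ has $\norm{f-f^*}\le\rho_j$.

Put $\Delta^*=\sigma+C(\delta)\rho_j$. By Lemma \ref{lem:typical}, $f^*$ $\Delta^*$-fits at least $(\alpha-\delta)N$ indices of $I$. So as long as step 2 has deleted fewer than $\delta N$ indices of $I$, it performs another iteration, and that iteration has $\Delta\le\Delta^*$. It follows that at least $\delta N$ indices of $I$ are $\Delta^*$-fit by output networks. By Lemma \ref{lem:agree}, some output $\fh$ has
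\[
\norm{f-\fh}\le C_2(\Delta^*+\sigma)=O(\sigma+\eps/C_4).
\]
The theorem follows from \eqref{eq:transfer} when $C_4$ is large enough.
\end{proof}

\subsection{Consequences}

In both corollaries the architecture and $K$ are fixed, the inputs are $K$-regular, and $N$ is a large enough polynomial in $d$. The running time is $\poly(d,\log(\Lambda/\eps))$ and the success probability is at least $0.98$.

\begin{corollary}[A Minority of Outliers]
Fix $\eta<1/2$ and a network $f$. Draw $N$ independent pairs $(x,y)$, where the labels are arbitrary, and let an adversary replace $\eta N$ of the pairs. Then we can compute a single network $\fh$ with
\[
\norm{f-\fh}_{L^2(\mu)}\le O\Big(\sqrt{\E(y-f(x))^2}\Big)+\eps .
\]
\end{corollary}

\begin{proof}
Put $\beta=(1/2-\eta)/2$ and $\sigma^2=2\E(y-f(x))^2/\beta$. Then $\Pr[|y-f(x)|>\sigma]\le\beta/2$. By Hoeffding's inequality, with probability at least $0.99$ at most $\beta N$ of the original pairs have $|y-f(x)|>\sigma$. Apply Theorem \ref{thm:main} with $\alpha=1-\eta-\beta$, which is larger than $1/2$.
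\end{proof}

\begin{corollary}[Mixtures of Experts]\label{cor:experts}
Let $f_1,\dots,f_\ell$ be networks. Suppose that each label equals $f_j(x)$ for some $j$, chosen by an arbitrary rule that may depend on the whole sample. For any fixed $\alpha>0$, we can compute at most $\lfloor1/\alpha\rfloor$ networks such that every expert that labels at least $\alpha N$ examples is within $\eps$ of one of them in $L^2(\mu)$.
\end{corollary}

\begin{proof}
Each such expert $(\alpha,0)$-explains the sample.
\end{proof}

\appendix

\section{Omitted Proof from Section \ref{sec:prelim}}\label{app:good}

\begin{proof}[Proof of Claim \ref{claim:good}]
Polynomials of degree at most $D$ form a vector space of dimension at most $(d+1)^D$. So the sets $\{q>0\}$ have VC dimension at most $(d+1)^D$, and Boolean combinations of $D$ of them have VC dimension $O_D((d+1)^D)$. By the Vapnik--Chervonenkis theorem, (G1) holds with probability at least $0.995$.

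For (G2), multiply $x\sim\mu$ by an independent random sign. The result has mean zero and the same even moments. By Theorem \ref{thm:sos}, the polynomial
\[
(M_m-1)|v|^{2m}-\E(v\cdot x)^{2m}
\]
is a sum of squares. Now consider the symmetric matrix
\[
Y=\frac1N\sum_i(x_i^\circ)^{\otimes m}\big((x_i^\circ)^{\otimes m}\big)^T-\E\,x^{\otimes m}(x^{\otimes m})^T .
\]
We have $\E|Y|^2\le\E|x|^{4m}/N\le(4K^2md)^{2m}/N$. So $|Y|\le1$ with probability at least $0.995$. In that case $I-Y$ is positive semidefinite, and
\[
(v^{\otimes m})^T(I-Y)v^{\otimes m}=|v|^{2m}+\E(v\cdot x)^{2m}-\frac1N\sum_i(v\cdot x_i^\circ)^{2m}
\]
is a sum of squares. Adding the two sums of squares gives (G2).
\end{proof}

\end{document}
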